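\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{hypo}{Hypothesis}[section]
\newtheorem{rem}[defi]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}

\title{Pointwise Consistent Approximation of Semiconcave Functions\\ and Feedback Laws for Every Initial State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study smooth approximations $v$ of a semiconcave function $V$ which retain its semiconcavity constant. The everywhere pointwise limits of their gradients are shown to be exactly the selections of the superdifferential of $V$ of Baire class one. Suppose next that $V$ solves $H(x,\nabla V)=0$ for a smooth superlinear Hamiltonian with $H_{pp}>0$. We prove that, on any fixed horizon, the feedback law generated by $v$ loses at most a multiple of $|H(x,\nabla v(x))|+\|v-V\|_\infty^{1/2}$, where $x$ is the initial state. Thus the residual at one point controls the whole closed loop trajectory. Both terms are of optimal order. Together, these results yield a single sequence of smooth approximations whose feedback laws are asymptotically optimal from every initial state, including those at which $V$ is not differentiable.
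\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^d$ be bounded, open and convex, and let $V$ be $C$-semiconcave on $\Omega$, which means that $V-\frac C2|\cdot|^2$ is concave. Our subject is the approximation of $V$ by smooth functions with the same property. The main examples are value functions of optimal control problems \cite{CS}. They solve a Hamilton--Jacobi--Bellman equation
\begin{equation}\label{HJB}
H(x,\nabla V(x))=0,
\end{equation}
and an approximation $v$ of class $C^1$ generates the closed loop system
\begin{equation}\label{loop}
\dot y=-H_p(y,\nabla v(y)).
\end{equation}
Where optimal trajectories with different initial velocities start, $V$ has a kink, and $v$ has to break a tie. If it averages the competing gradients, the closed loop may run along the kink and lose a fixed amount, however close $v$ is to $V$.

Kunisch and V\'asquez-Varas \cite{KV} introduced a smoothed minimum which, applied to a fixed finite family of $C^2$ functions, selects in the limit the gradient of the last active one. For solutions of \eqref{HJB} which are suitable finite minima, they deduced that the residual $H(x,\nabla v(x))$ tends to zero at every point \cite[Remark 3.1]{KV}. This observation raises two questions. Which ways of breaking ties can be realized for a general semiconcave function, whose kinks may be dense? And does pointwise convergence of the residual say anything about the closed loop? There is reason to doubt the latter. The loss of a feedback law is essentially the integral of the residual along a trajectory which moves with $v$, and near a kink the residual is not uniformly small.

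We answer both questions. A selection of the superdifferential can be realized if and only if it is of Baire class one (Theorem \ref{theo:baire}). In particular, every semiconcave solution has approximations whose residual tends to zero everywhere. For fully actuated systems, the loss $\E_y(T)$ of a solution of \eqref{loop} starting at $x$ satisfies
\begin{equation}\label{intro}
\E_y(T)\le K\exp(KT)\Big(|H(x,\nabla v(x))|+\|v-V\|_\infty^{1/2}\Big)
\end{equation}
(Theorem \ref{theo:main}). No lower bound on the Hessian of $v$ is needed, and the residual is evaluated at the initial state only. It follows that one sequence of feedback laws can be asymptotically optimal from all initial states (Theorem \ref{theo:feedback}).

The closest earlier result on the closed loop is \cite[Theorem 5.3]{KV2}. There the loss of the feedback law obtained by mollifying a semiconcave value function tends to zero in $L^p$, $p<\infty$, with respect to the initial state. That theorem admits underactuated systems, which we do not, but it says nothing about a given initial state. The a posteriori bounds of \cite{JP,Liu} require control of the residual on a whole region, and \cite{JP} shows that a small $W^{1,p}$ error, $p<\infty$, is not enough in general. Uniform near-optimality usually requires discontinuous laws, such as the patchy feedbacks of \cite{AB}. Cannarsa and Yu \cite{CY} realize a prescribed supergradient at a single point by smooth semiconcave approximations, and they use a linear growth bound for the residual of the kind given in Lemma \ref{lem:short}. Estimate \eqref{intro} is related, by reversal of time, to the persistence of singularities for quadratic Hamiltonians \cite{ACNS,CMS} and of cut points for Tonelli Hamiltonians \cite{CCHW}. Those results concern generalized characteristics of the exact solution. To our knowledge, neither \eqref{intro} nor the characterization of the gradient limits has appeared before.

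Section \ref{sec:limits} characterizes the limits of gradients, and Section \ref{sec:estimate} proves \eqref{intro}. The two are combined in Section \ref{sec:feedback}. Section \ref{sec:examples} contains examples on sharpness and on the hypotheses, and Section \ref{sec:conclusions} concludes.

We use the following notation. Throughout, $V$ is $C$-semiconcave and $M$-Lipschitz on $\overline\Omega$. Its superdifferential is $D^+V$, and $D^*V(x)$ is the set of limits of $\nabla V(x_k)$ along points of differentiability $x_k\to x$. We recall from \cite[Section 3.3]{CS} that $D^*V$ has nonempty compact values and closed graph in $\Omega\times\R^d$, that $D^+V(x)$ is the convex hull of $D^*V(x)$, and that $p\in D^+V(x)$ if and only if
\begin{equation}\label{super}
V(z)\le V(x)+p\cdot(z-x)+\tfrac C2|z-x|^2\quad\text{for all }z\in\Omega .
\end{equation}
Moreover, $\nabla V$ is continuous on the set where it exists. The subdifferential of a convex function $f$ is denoted by $\partial f$.

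\section{Pointwise limits of gradients}\label{sec:limits}

In this section no equation is imposed on $V$. We first fix the class of approximations.

\begin{defi}
A sequence $\{v_k\}\subset C^1(\overline\Omega)$ is a structure preserving approximation of $V$ if every $v_k$ is $C$-semiconcave and $v_k\to V$ uniformly. A smooth minimum is a family of concave functions $\psi_{n,\varepsilon}\in C^1(\R^n)$, $n\in\mathbb N$, $\varepsilon>0$, whose gradients are probability vectors, such that for each $n$ we have $\psi_{n,\varepsilon}(a)\to\min_ia_i$ uniformly as $\varepsilon\to0^+$.
\end{defi}

Examples of smooth minima are those of \cite[Proposition 2.2]{KV} and the Log-Sum-Exp function. A map from $\Omega$ to $\R^d$ is of Baire class one if it is a pointwise limit of continuous maps.

The next lemma steers the gradient towards a prescribed vector field. It combines the Moreau envelope \cite{Moreau} with Minty's parametrization $x+\lambda q$ of a monotone graph \cite{Minty}, letting $q$ depend on $x$.

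\begin{lemma}\label{lem:steer}
Let $f:\R^d\to\R$ be convex and Lipschitz, $s\in C_c^\infty(\R^d;\R^d)$ and $\varepsilon>0$. There exists a convex $G\in C^1(\R^d)$ such that, for all $x\in\overline\Omega$ and $q\in\partial f(x)$,
$$|G(x)-f(x)|\le\varepsilon,\qquad |\nabla G(x)-q|\le|s(x)-q|+\varepsilon .$$
\end{lemma}

\begin{proof}
Let $f_\lambda(x)=\min_z\{f(z)+\frac1{2\lambda}|x-z|^2\}$. This function is convex, its gradient is $\lambda^{-1}$-Lipschitz and bounded by the Lipschitz constant of $f$, and $f_\lambda\to f$ uniformly as $\lambda\to0^+$. If $q\in\partial f(x)$, then $\nabla f_\lambda(x+\lambda q)=q$. Hence
\begin{equation}\label{minty}
|\nabla f_\lambda(x+\lambda s(x))-q|\le|s(x)-q| .
\end{equation}
Set $G(x)=f_\lambda(x+\lambda s(x))+\sqrt\lambda\,|x|^2$. Since $f_\lambda$ is a supremum of affine functions with uniformly bounded slopes, $G$ is a supremum of smooth functions with Hessians $2\sqrt\lambda\,I+O(\lambda)$. It is therefore convex for small $\lambda$. Uniformly on $\overline\Omega$ we have $G\to f$ and $\nabla G(x)=\nabla f_\lambda(x+\lambda s(x))+O(\sqrt\lambda)$, so \eqref{minty} gives the claim.
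\end{proof}

\begin{theo}\label{theo:baire}
Fix a smooth minimum. For a map $\sigma:\Omega\to\R^d$ the following are equivalent.
\begin{itemize}
\item[(i)] There is a structure preserving approximation of $V$ with $\nabla v_k(x)\to\sigma(x)$ for every $x\in\Omega$.
\item[(ii)] $\sigma$ is of Baire class one and $\sigma(x)\in D^+V(x)$ for every $x\in\Omega$.
\item[(iii)] Assertion (i) holds with
\begin{equation}\label{arch}
v_k=\psi_{n_k,\varepsilon_k}(\phi_{k,1},\dots,\phi_{k,n_k}),
\end{equation}
where the $\phi_{k,i}$ are quadratic polynomials with Hessian $CI$.
\end{itemize}
\end{theo}

\begin{proof}
Clearly (iii) implies (i). Passing to the limit in \eqref{super}, written for $v_k$, shows that (i) implies (ii).

Assume (ii). The function $f=\frac C2|\cdot|^2-V$ is convex and Lipschitz on $\overline\Omega$, say with constant $M'$. We extend it to a convex Lipschitz function on $\R^d$ by $x\mapsto\min_{z\in\overline\Omega}\{f(z)+M'|x-z|\}$. The field $s(x)=Cx-\sigma(x)$ is of Baire class one, and $s(x)\in\partial f(x)$ on $\Omega$. Take continuous fields converging pointwise to $s$, and approximate the $k$-th one within $1/k$ on the $k$-th set of a compact exhaustion of $\Omega$. This gives $s_k\in C_c^\infty(\R^d;\R^d)$ with $s_k\to s$ pointwise on $\Omega$. Lemma \ref{lem:steer}, applied to $s_k$ with $\varepsilon=1/k$, provides convex $G_k\in C^1(\R^d)$ with $G_k\to f$ uniformly on $\overline\Omega$ and $\nabla G_k\to s$ pointwise on $\Omega$.

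Fix $k$, and let $l_1,l_2,\dots$ be the affine functions tangent to $G_k$ at a dense sequence of points of $\R^d$. If $\varepsilon(n)\to0$ fast enough, the convex $C^1$ functions $-\psi_{n,\varepsilon(n)}(-l_1,\dots,-l_n)$ converge to $G_k$ on that dense set. By \cite[Theorems 10.8 and 25.7]{Ro}, they converge in $C^1(\overline\Omega)$. Choose one of them, $\tilde G_k$, within $1/k$ of $G_k$, and put $v_k=\frac C2|\cdot|^2-\tilde G_k$. The partial derivatives of $\psi_{n,\varepsilon}$ sum to one, so adding a number to all arguments adds it to the value. Hence $v_k$ has the form \eqref{arch} with $\phi_{k,i}=\frac C2|\cdot|^2-l_i$, and (iii) holds.
\end{proof}

\begin{cor}\label{cor:consistent}
There is a structure preserving approximation of the form \eqref{arch} such that $\nabla v_k(x)$ converges to an element of $D^*V(x)$ for every $x\in\Omega$. If $F$ is continuous and $F(x,V,\nabla V)=0$ almost everywhere, then $F(x,v_k(x),\nabla v_k(x))\to0$ for every $x\in\Omega$.
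\end{cor}

\begin{proof}
We need a selection of $D^*V$ of Baire class one. Its existence is classical \cite{KRN}, and we recall a short argument. Let $\Gamma$ map $[0,1]$ continuously onto the closed ball of radius $M$, and put $\vartheta(x)=\max\{t:\Gamma(t)\in D^*V(x)\}$. Since $D^*V$ has closed graph, $\vartheta$ is upper semicontinuous. It is thus a pointwise limit of continuous functions with values in $[0,1]$, and Theorem \ref{theo:baire} applies to $\sigma=\Gamma\circ\vartheta$. By continuity, $F(x,V(x),q)=0$ for all $q\in D^*V(x)$, which gives the last assertion.
\end{proof}

\begin{rem}
For fixed $\phi_i$, the Log-Sum-Exp function averages tied gradients \cite[Remark 3.3]{KV}. By Theorem \ref{theo:baire}, this drawback disappears when the $\phi_i$ may vary with $k$. In particular, the $v_k$ can be taken real analytic.
\end{rem}

\begin{rem}
The lexicographically smallest element of $D^+V(x)$ is a natural substitute for the last active index, but in general it cannot be realized. Let $(a_j,b_j)$, $j\ge1$, be the gaps of the Cantor set $Z\subset[0,1]$. On $\Omega=(-2,2)^2$ consider the concave function
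$$V(x)=-\max\Big\{\sum_j2^{-j}(x_1-a_j)_+-x_2,\ \sum_j2^{-j}(x_1-b_j)_++x_2\Big\}.$$
The two entries agree on a graph over the $x_1$-axis, and their right derivatives in $x_1$ differ by $\sum_j2^{-j}\chi_{[a_j,b_j)}(x_1)$. On the part of this graph above $Z$, the second component of the selection therefore equals $1$ if $x_1\in\{a_j\}_j$, and $-1$ otherwise. Its restriction to this compact set has no point of continuity, so by Baire's theorem it is not of class one.
\end{rem}

\section{An error estimate from the residual at one point}\label{sec:estimate}

We turn to the closed loop. In this section and the next we make the following assumption.

\begin{hypo}\label{hypo}
$H\in C^2(\R^d\times\R^d)$, the matrix $H_{pp}$ is positive definite and locally Lipschitz, and $H(x,p)/|p|\to\infty$ as $|p|\to\infty$ for each $x$. The function $V$ satisfies \eqref{HJB} almost everywhere in $\Omega$.
\end{hypo}

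Consequently, $H(x,\cdot)$ vanishes on $D^*V(x)$ and is nonpositive on $D^+V(x)$. The running cost $L(x,\xi)=\max_p\{-p\cdot\xi-H(x,p)\}$ is of class $C^2$, and $L_{\xi\xi}$ is positive definite. On bounded sets, the gap in the Fenchel inequality satisfies, for some $c>0$,
\begin{equation}\label{gap}
\Delta(x,\xi,p):=L(x,\xi)+p\cdot\xi+H(x,p)\ge c\,|\xi+H_p(x,p)|^2 .
\end{equation}
If $\xi=-H_p(x,p)$, then $\Delta(x,\xi,p)=0$ and $L_x(x,\xi)=-H_x(x,p)$. The \emph{loss} of a Lipschitz curve $y$ in $\Omega$ is
$$\E_y(t)=\int_0^tL(y,\dot y)\,ds+V(y(t))-V(y(0)).$$
By \eqref{super}, for almost every $t$ we have $\frac d{dt}V(y)=q\cdot\dot y$ for all $q\in D^+V(y(t))$. Hence
\begin{equation}\label{rate}
\dot\E_y(t)=\Delta(y(t),\dot y(t),q)\ge0\quad\text{for all }q\in D^*V(y(t)).
\end{equation}
We call $y$ \emph{optimal} if its loss vanishes.

\begin{rem}
The assumptions on $H$ hold for the system $\dot y=f(y)+B(y)u$ with running cost $\ell(y)+\frac\beta2|u|^2$, if the data are $C^2$ and $B$ has rank $d$ everywhere. Then \eqref{loop} corresponds to $u=-\frac1\beta B^\top\nabla v$, and $\E_y$ is the error used in \cite{KV2}.
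\end{rem}

For the rest of the section we fix a compact set $\omega\subset\Omega$ and put $r=\frac12\operatorname{dist}(\omega,\partial\Omega)$. The positive constants $K$ and $c$ may change from line to line. Like those implied by $O(\cdot)$ and the thresholds $t_0,\tau,h_0$ below, they depend only on $H,\Omega,\omega,M,C$. We consider a $C$-semiconcave $v\in C^1(\Omega)$ with $|v-V|\le\delta$, where $0<\delta\le1$, and a solution $y:[0,T]\to\omega$ of \eqref{loop}. We abbreviate
$$x=y(0),\quad p(t)=\nabla v(y(t)),\quad\rho(t)=-H(y(t),p(t)),\quad h=\sqrt\delta,\quad R=|\rho(0)|+h,\quad\E=\E_y .$$
The semiconcavity of $v$ gives
\begin{equation}\label{approx}
V(y(t)+\eta)\le V(y(t))+p(t)\cdot\eta+\tfrac C2|\eta|^2+2\delta\quad\text{for }|\eta|\le r .
\end{equation}
Taking $\eta$ of length $r$ opposite to $p(t)$, we find $|p|\le K$, and therefore $|\dot y|\le K$.

Our first lemma covers times of order $h$.

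\begin{lemma}\label{lem:short}
The mean $m(t)=\frac1t\int_0^t\rho\,ds$ satisfies
$$|\E(t)-t\,m(t)|\le2\delta,\qquad m(t)\le\rho(0)+Kt,\qquad\rho(t)\le\rho(0)+Kt .$$
In particular, $\E(t)\le KhR$ for $t\le h$.
\end{lemma}

\begin{proof}
Since $\Delta(y,\dot y,p)=0$, we have $t\,m(t)=\int_0^tL\,ds+v(y(t))-v(x)$. This gives the first inequality. By the semiconcavity of $v$ at $y(t)$ and \eqref{gap},
$$t\,m(t)\ge\int_0^t\big(L(y,\dot y)+p(t)\cdot\dot y\big)ds-Kt^2\ge-\int_0^tH(y(s),p(t))\,ds-Kt^2\ge t\rho(t)-Kt^2 .$$
Thus $\rho\le m+Kt$ and $\dot m=(\rho-m)/t\le K$. It remains to note that $m(0^+)=\rho(0)$.
\end{proof}

For longer times, the additive error $Kt$ has to be replaced by a multiplicative one. Here the equation for $V$ enters. For $t\le1$ and $Q\in\R^d$ define
$$b(t)=\int_0^tL_x(y,\dot y)\,ds,\qquad\Delta_t(Q)=\Delta\big(y(t),\dot y(t),Q-b(t)\big),\qquad W_t(Q)=\int_0^t\Delta_s(Q)\,ds .$$

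\begin{lemma}\label{lem:key}
There exists $t_0\in(0,\min\{\frac12,\frac r3\}]$ with the following property. Let $0<t\le\min\{t_0,T\}$, $|\eta|\le2t$, $z=y(t)+\eta$ and $g\in D^+V(z)$. Then
\begin{equation}\label{key}
t\,|H(z,g)|+W_t(g+b(t))\le(1+Kt)\,S,
\end{equation}
where $S=\E(t)+V(z)-V(y(t))-g\cdot\eta+C|\eta|^2\ge0$.
\end{lemma}

\begin{proof}
Write $g$ as a finite convex combination $\sum_i\theta_iq_i$ with $q_i\in D^*V(z)$. For each $i$ we construct a competitor of $y$. Put $\pi_i(s)=q_i+b(t)-b(s)$ and $I_i=W_t(q_i+b(t))$, and define $\zeta$ on $[0,t]$ by
$$\zeta(0)=0,\qquad\dot y+\dot\zeta=-H_p(y,\pi_i).$$
Then $|\dot\zeta|\le K$, so $y+\zeta$ stays in $\Omega$ if $t_0$ is small. By \eqref{gap}, $\int_0^t|\dot\zeta|^2ds\le KI_i$, and hence $\max|\zeta|^2\le KtI_i$. Taylor's formula, together with $\Delta(y,\dot y+\dot\zeta,\pi_i)=0$ and $\dot\pi_i=-L_x(y,\dot y)$, gives
\begin{align*}
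L(y+\zeta,\dot y+\dot\zeta)&\le L(y,\dot y+\dot\zeta)+L_x(y,\dot y)\cdot\zeta+K|\zeta|(|\zeta|+|\dot\zeta|)\\
&=L(y,\dot y)-\Delta(y,\dot y,\pi_i)-\tfrac d{ds}(\pi_i\cdot\zeta)+K|\zeta|(|\zeta|+|\dot\zeta|).
\end{align*}
The last term has integral at most $KtI_i$. At the endpoint, \eqref{super} yields
$$V(y(t)+\zeta(t))\le V(z)+q_i\cdot(\zeta(t)-\eta)+C|\eta|^2+KtI_i .$$
We insert both estimates into $\E_{y+\zeta}(t)\ge0$. The terms $q_i\cdot\zeta(t)$ cancel, and averaging over $i$ leads to
\begin{equation}\label{avg}
(1-Kt)\sum_i\theta_iI_i\le S .
\end{equation}

Let $d_i=q_i-g$. Since $\sum_i\theta_id_i=0$, we have
$$J(x',p'):=\sum_i\theta_iH(x',p'+d_i)-H(x',p')=\sum_i\theta_i\int_0^1(1-\nu)\,d_i^\top H_{pp}(x',p'+\nu d_i)\,d_i\,d\nu .$$
With $\pi(s)=g+b(t)-b(s)$, the definition of $\Delta$ shows that
$$\sum_i\theta_iI_i=W_t(g+b(t))+\int_0^tJ(y(s),\pi(s))\,ds .$$
The point $(y(s),\pi(s))$ lies within $Kt$ of $(z,g)$. On bounded sets, $H_{pp}$ is Lipschitz and uniformly positive definite. Therefore
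$$J(y(s),\pi(s))\ge(1-Kt)J(z,g)=(1-Kt)|H(z,g)|,$$
where we used $H(z,q_i)=0$. Together with \eqref{avg}, this proves \eqref{key} for small $t_0$.
\end{proof}

The convex function $\Delta_t$ vanishes together with its gradient at $p(t)+b(t)$, and its Hessian at $Q$ is $H_{pp}(y(t),Q-b(t))$. It follows that $W_t(Q)\ge t(c|Q|-K)$, that $W_t(0)\le Kt$, and that $\nabla^2W_t\ge ctI$ on bounded sets. Thus $W_t$ has a unique minimizer $Q(t)$, and $|Q(t)|\le K$. We set
$$w(t)=W_t(Q(t))\ge0,\qquad\alpha(t)=p(t)+b(t)-Q(t).$$
By the implicit function theorem, $Q$ is of class $C^1$ for $t>0$, and
\begin{equation}\label{ift}
\nabla^2W_t(Q(t))\,\dot Q(t)=-\nabla\Delta_t(Q(t)),\qquad|\dot Q|\le K|\alpha|/t,\qquad\dot w=\Delta_t(Q(t))\le K|\alpha|^2 .
\end{equation}
One may think of $w$ as the part of the loss which could be saved by straightening $y$ between its endpoints.

\begin{lemma}\label{lem:log}
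Let $h\le t_0$. For $h\le t\le T$ we have
\begin{equation}\label{rho}
\rho(t)\le\big(\tfrac1t+K\big)\E(t)+Kh,
\end{equation}
and for $h\le t\le\min\{t_0,T\}$ we have
\begin{gather}
w(t)+ct|\alpha(t)|^2\le(1+Kt)\E(t)+K\delta,\label{alpha}\\
\E(t)\le Kt\big(R+h\log(1/h)\big).\label{log}
\end{gather}
\end{lemma}

\begin{proof}
Let $h\le t\le\min\{t_0,T\}$. As in the Br{\o}ndsted--Rockafellar theorem \cite{BR}, we replace $p(t)$ by a supergradient of $V$ at a nearby point. Let $\eta$ maximize $V(y(t)+\eta)-p(t)\cdot\eta-\frac{C+2}2|\eta|^2$ over $|\eta|\le r$. Comparing with $\eta=0$ and using \eqref{approx}, we get $|\eta|^2\le2\delta$. Hence $|\eta|\le2t<r$, and $g=p(t)+(C+2)\eta$ belongs to $D^+V(y(t)+\eta)$. Using \eqref{approx} again, we find $S\le\E(t)+K\delta$ in Lemma \ref{lem:key}.

Now $|\eta|+|g-p(t)|\le Kh$ and $\delta/t\le h$. So the bound on the first term in \eqref{key} gives \eqref{rho}. The bound on the second term and the strong convexity of $W_t$ give \eqref{alpha}. For $t>t_0$ we apply \eqref{rho} to the restriction of $y$ to $[t-t_0,t]$, whose loss is at most $\E(t)$. This proves \eqref{rho} on $[h,T]$ with a larger $K$.

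Finally, \eqref{rho} and Lemma \ref{lem:short} yield $\dot m=(\rho-m)/t\le Km+Kh/t$ and $m(h)\le KR$. Gronwall's inequality gives \eqref{log}.
\end{proof}

The logarithm in \eqref{log} comes from the term $Kh$ in \eqref{rho}, which is incurred on every dyadic time scale. To remove it, we replace $\E$ by a regularization of $\E-w$ whose derivative does not contain this term.

\begin{prop}\label{prop:sharp}
There exist $0<h_0\le\tau\le t_0$ such that, if $h\le h_0$, then $\E(t)\le KtR$ for $h\le t\le\min\{\tau,T\}$.
\end{prop}

\begin{proof}
The number $\tau$ is chosen at the end, and the constants below do not depend on it. If $R\ge h^{2/3}$, the claim follows from \eqref{log}. Otherwise \eqref{log} shows that
$$\mu:=h+\max\big\{\E(t)/t:\ h\le t\le\min\{\tau,T\}\big\}\le Kh^{2/3}.$$
From now on $t$ lies in this interval. Note that $\delta\le t\mu$, and that $|\alpha|\le K\sqrt\mu$ by \eqref{alpha}.

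\emph{Step 1: freezing the Hessian.} By \eqref{ift},
$$|Q(t)-Q(h)|\le Kh^{1/3}\log(1/h)\le Kt^{1/4}.$$
Put $A=H_{pp}(x,Q(h))$ and $|\gamma|_A^2=\gamma^\top A\gamma$. For $s\le t$, we have $\nabla^2\Delta_s=A+O(t^{1/4})$ within distance $O(\sqrt\mu)$ of $Q=Q(t)$. Consequently, for $\gamma=O(\sqrt\mu)$,
\begin{align}
t\dot Q&=\alpha+O(t^{1/4}\sqrt\mu),\label{f1}\\
\Delta_t(Q+\gamma)-\Delta_t(Q)&=\tfrac12|\gamma|_A^2-\alpha^\top A\gamma+O(t^{1/4}\mu),\label{f2}\\
W_t(Q+\gamma)&=w+\tfrac t2|\gamma|_A^2+O(t^{5/4}\mu).\label{f3}
\end{align}

\emph{Step 2: a Lyapunov function.} Let $q(t)=Q(t)-b(t)$, so that $p-q=\alpha$. Define the Lipschitz functions
\begin{align*}
N(t)&=\max_{|\eta|\le r}\Big\{V(y(t)+\eta)-q(t)\cdot\eta-\frac1{2t}\eta^\top A^{-1}\eta\Big\},\\
\Lambda(t)&=\E(t)-w(t)+N(t)-V(y(t))=\int_0^tL(y,\dot y)\,ds-V(x)-w(t)+N(t).
\end{align*}
Let $\eta$ be a maximizer. If $\tau$ is small, \eqref{approx} gives
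$$0\le N-V(y)\le2\delta+\alpha\cdot\eta-\frac1{4t}\eta^\top A^{-1}\eta .$$
It follows that
\begin{equation}\label{eta}
\alpha\cdot\eta\ge-2\delta,\qquad|\eta|\le Kt\sqrt\mu,\qquad\E-w\le\Lambda\le\E-w+2\delta+Kt|\alpha|^2 .
\end{equation}
For small $h_0$ we thus have $|\eta|\le2t<r$. Put $z=y(t)+\eta$ and $\gamma=A^{-1}\eta/t=O(\sqrt\mu)$. Since the maximum is interior, $g=q+\gamma$ belongs to $D^+V(z)$.

\emph{Step 3: the differential inequality.} Let $N$ be differentiable at $t$. If we keep $z$ fixed and insert $\eta=z-y(t')$ in the definition of $N(t')$, we obtain a $C^1$ function of $t'$ which touches $N$ from below at $t$. Hence $\dot N=g\cdot\dot y-\dot q\cdot\eta+\frac12|\gamma|_A^2$. Since $L(y,\dot y)+g\cdot\dot y=\Delta_t(Q+\gamma)-H(y,g)$, this gives
$$\dot\Lambda=\Delta_t(Q+\gamma)-\Delta_t(Q)-\dot Q\cdot\eta+\tfrac12|\gamma|_A^2-H(y,g)+L_x(y,\dot y)\cdot\eta .$$
We have $L_x(y,\dot y)=-H_x(y,p)$ and $g-p=\gamma-\alpha=O(\sqrt\mu)$. So the last two terms sum to $-H(z,g)+O(t\mu)$. Using \eqref{f1}, \eqref{f2} and $\eta=tA\gamma$, we arrive at
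\begin{equation}\label{dLambda}
\dot\Lambda=|H(z,g)|+|\gamma|_A^2-\frac2t\,\alpha\cdot\eta+O(t^{1/4}\mu).
\end{equation}
Next we apply Lemma \ref{lem:key} to this $z$ and $g$. Because $V(z)-g\cdot\eta=N-\frac t2|\gamma|_A^2$, we have
$$S=\Lambda+w-\tfrac t2|\gamma|_A^2+C|\eta|^2,$$
and $S\le Kt\mu$ by \eqref{eta}. Since $g+b(t)=Q+\gamma$, \eqref{key} and \eqref{f3} imply
$$|H(z,g)|+|\gamma|_A^2\le\Lambda/t+Kt^{1/4}\mu .$$
Inserting this and the first inequality of \eqref{eta} into \eqref{dLambda}, we obtain
\begin{equation}\label{mono}
\frac d{dt}\Big(\frac\Lambda t\Big)\le\frac{4\delta}{t^2}+Kt^{-3/4}\mu\quad\text{for almost every }t.
\end{equation}

\emph{Step 4: absorbing the error.} By Lemma \ref{lem:short}, \eqref{alpha} and \eqref{eta}, the numbers $\E(h)$, $w(h)$ and $\Lambda(h)$ are at most $KhR$. Put $R'=R+\tau^{1/4}\mu$. Integrating \eqref{mono} from $h$ gives $\E-w\le\Lambda\le KtR'$. Then \eqref{alpha} yields $|\alpha|^2\le KR'$, and \eqref{ift} yields $w\le KtR'$. Hence $\E\le KtR'$, and therefore $\mu\le KR+K\tau^{1/4}\mu$. Choosing $\tau$ with $K\tau^{1/4}\le\frac12$, we conclude that $\mu\le KR$.
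\end{proof}

The main estimate now follows.

\begin{theo}\label{theo:main}
Let Hypothesis \ref{hypo} hold and let $\omega\subset\Omega$ be compact. There exists $K$, depending only on $H,\Omega,\omega,M,C$, with the following property. If $v\in C^1(\Omega)$ is $C$-semiconcave and $|v-V|\le\delta$ on $\Omega$, where $0<\delta\le1$, then every solution $y:[0,T]\to\omega$ of \eqref{loop} with $y(0)=x$ satisfies
\begin{equation}\label{main}
0\le\E_y(T)\le K\exp(KT)\Big(|H(x,\nabla v(x))|+\sqrt\delta\Big).
\end{equation}
\end{theo}

\begin{proof}
Since $\E(T)\le KT$, we may assume that $h\le h_0$. Lemma \ref{lem:short} and Proposition \ref{prop:sharp} give $\E\le KR$ up to time $\min\{\tau,T\}$. For $t\ge\tau$, the function $X(t)=t\,m(t)+2\delta$ satisfies $\E\le X\le\E+4\delta$, and \eqref{rho} gives $\dot X\le KX+Kh$. Gronwall's inequality completes the proof.
\end{proof}

\section{Feedback laws}\label{sec:feedback}

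We say that a sequence $\{v_k\}\subset C^1(\overline\Omega)$ is \emph{asymptotically optimal at} $x\in\Omega$ if the following holds for every compact $\omega\subset\Omega$ and every $T>0$. Whenever $y_k:[0,T_k]\to\omega$ solves \eqref{loop} with $v=v_k$, $y_k(0)=x$ and $T_k\le T$, we have $\E_{y_k}(T_k)\to0$.

\begin{theo}\label{theo:feedback}
Let Hypothesis \ref{hypo} hold.
\begin{itemize}
\item[(a)] A structure preserving approximation is asymptotically optimal at every $x$ for which $H(x,\nabla v_k(x))\to0$. This includes every point at which $V$ is differentiable.
\item[(b)] For every smooth minimum, there is a structure preserving approximation of the form \eqref{arch} which is asymptotically optimal at every $x\in\Omega$.
\end{itemize}
\end{theo}

\begin{proof}
The first assertion of (a) follows from \eqref{main}. By \eqref{approx}, the sequence $\nabla v_k(x)$ is bounded and its accumulation points lie in $D^+V(x)$, which gives the second. Part (b) follows from (a) and Corollary \ref{cor:consistent}.
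\end{proof}

In particular, under Hypothesis \ref{hypo} the approximations of \cite[Remark 3.1]{KV} are asymptotically optimal at every point. We show next that the closed loop trajectories stay close to optimal ones, and that they follow the chosen side of a finite tie.

\begin{prop}\label{prop:traj}
Let $\{v_k\}$ be a structure preserving approximation with $\nabla v_k(x)\to\sigma\in D^*V(x)$, and let $y_k$ be maximal solutions of the corresponding closed loop systems starting at $x$. Suppose that $x$ is an interior point of a compact set $\omega\subset\Omega$, and that no optimal curve starting at $x$ reaches $\partial\omega$ by time $T$. Then $y_k([0,T])\subset\omega$ for large $k$, and every accumulation point of $\{y_k\}$ in $C([0,T];\R^d)$ is optimal. If $\sigma$ is isolated in $D^*V(x)$, then $y_k$ converges uniformly on $[0,T]$ to the first component of the solution of
\begin{equation}\label{ham}
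\dot y=-H_p(y,p),\qquad\dot p=H_x(y,p)
\end{equation}
with initial value $(x,\sigma)$.
\end{prop}

\begin{proof}
Let $T_k$ be the smaller of $T$ and the first time at which $y_k$ meets $\partial\omega$. The curves stopped at $T_k$ are uniformly Lipschitz. So every subsequence has a further subsequence along which $T_k\to T^*>0$ and the stopped curves converge uniformly to some $y$. Since $L$ is convex in $\xi$, the loss is lower semicontinuous, and $y$ is optimal on $[0,T^*]$ by Theorem \ref{theo:feedback}(a). Hence $y(T^*)\notin\partial\omega$, and $T_k=T$ for large $k$. This proves the first two assertions.

By \eqref{rate}, for almost every $t$ the set $D^*V(y(t))$ consists of the single point $p(t)=-L_\xi(y(t),\dot y(t))$. For such $t$, \eqref{approx} shows that $p_k(t):=\nabla v_k(y_k(t))\to p(t)$. Moreover, $y$ is a Lipschitz minimizer of $\int L$ with fixed endpoints. By the Euler--Lagrange equation, $(y,p)$ is a $C^1$ solution of \eqref{ham}.

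Let $\varepsilon>0$. We claim that $\operatorname{dist}(p_k(t),D^*V(x))<\varepsilon$ on some interval $[0,t_1]$ for all large $k$. Otherwise, \eqref{approx} and the last inequality of Lemma \ref{lem:short} would produce a limit $\bar p\in D^+V(x)\setminus D^*V(x)$ with $H(x,\bar p)\ge0$. This contradicts the strict convexity of $H(x,\cdot)$. If $\sigma$ is isolated and $\varepsilon$ is small, the continuity of $p_k$ now forces $|p_k-\sigma|<\varepsilon$ on $[0,t_1]$ for large $k$. Hence $p(0)=\sigma$, which determines the limit.
\end{proof}

\section{Examples}\label{sec:examples}

We give two explicit examples. The first concerns the sharpness of \eqref{main}, and the second the assumption on $H_{pp}$.

\subsection{The eikonal equation}

Let $\Omega=(-2,2)^2$ and $H(x,p)=\frac12(|p|^2-1)$, so that $L(x,\xi)=\frac12(|\xi|^2+1)$. For $a\in(0,1)$ put $\bar a=\sqrt{1-a^2}$. The function $V(x)=-\bar ax_1-a|x_2|$ is a concave $1$-Lipschitz solution of \eqref{HJB}. For $\varepsilon,\nu>0$ and $0\le\kappa\le1-\bar a$, consider
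$$v(x)=-\bar ax_1-\sqrt{a^2x_2^2+\varepsilon^2}-\kappa\nu\arctan(x_1/\nu).$$
This function is $(\kappa/\nu)$-semiconcave, and
$$|v-V|\le\varepsilon+2\kappa\nu,\qquad H(0,\nabla v(0))=\tfrac12\big((\bar a+\kappa)^2-1\big).$$
The closed loop trajectory from the origin satisfies $y_2=0$ and $\dot y_1\in[\bar a,\bar a+\kappa]$. Hence
$$\E_y(1)=\int_0^1\Big(\frac12(\dot y_1-\bar a)^2+\frac{a^2}2\Big)dt\ge\frac{a^2}2 .$$
For $C=M=1$ and $\omega=[-1,1]^2$, the constant in \eqref{main} does not depend on $a$. We draw three conclusions.
\begin{itemize}
\item[(i)] For $\kappa=0$ we have $\E_y(1)=|H(0,\nabla v(0))|$, however small $\varepsilon$ is. The linear dependence on the residual is thus optimal.
\item[(ii)] For $\kappa=\nu=1-\bar a\le a^2$ and $\varepsilon=a^4$, the residual at the origin vanishes and we may take $\delta=3a^4$. Then $\E_y(1)\ge\frac14\sqrt\delta$. Letting $a\to0$ shows that the term $\sqrt\delta$ is optimal.
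\item[(iii)] Fix $a$, and let $\kappa=1-\bar a$ and $\nu=\varepsilon\to0$. Then $v\to V$ uniformly, with bounded gradients and zero residual at the origin, but the loss does not tend to zero. The uniform semiconcavity of the approximations cannot be dropped.
\end{itemize}

The same $V$ exhibits the familiar topological obstruction to uniform convergence in Theorem \ref{theo:feedback}(b). Take any structure preserving approximation of class $C^{1,1}$. For large $k$, the trajectories from $(0,s)$, $|s|\le\frac12$, stay in $\Omega$ up to time $1$, and those from $(0,\pm\frac12)$ end on opposite sides of the $x_1$-axis. By continuous dependence, some trajectory ends on the axis, and its loss is at least $a^2/2$.

\subsection{A double integrator}

Consider $\dot y_1=1$, $\dot y_2=y_3$, $\dot y_3=u$ with running cost $\frac12u^2$ on $\Omega=(-2,2)^3$. The Hamiltonian $H(x,p)=\frac12p_3^2-p_1-x_3p_2$ is convex in $p$, but $H_{pp}$ has rank one. The two functions $\frac16x_1^3\pm(x_2-x_1x_3)$ solve \eqref{HJB}. Their minimum $V$ is the uniform limit of the uniformly semiconcave functions
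$$v_\varepsilon(x)=\tfrac16x_1^3-\sqrt{(x_2-x_1x_3)^2+\varepsilon^2}.$$
We have $H(0,\nabla v_\varepsilon(0))=0$. The closed loop trajectory from the origin is $y(t)=(t,0,0)$ with $u=0$, and its loss at time $1$ is $V(1,0,0)-V(0)=\frac16$ for every $\varepsilon$. Thus \eqref{main} fails for this underactuated system.

\section{Conclusions}\label{sec:conclusions}

Structure preserving approximations can break the ties of a semiconcave function in exactly those ways which are of Baire class one. Under Hypothesis \ref{hypo}, their residual at the initial state and their uniform error bound the loss of the closed loop, with optimal exponents. As a consequence, smoothed minima of quadratic polynomials generate feedback laws which are asymptotically optimal from every initial state, on every finite horizon.

Two questions remain open. The double integrator rules out \eqref{main} for underactuated systems, but it does not rule out Theorem \ref{theo:feedback}(b) for them. It is also not known to us whether the limiting trajectory can be prescribed when $\sigma$ is not isolated in $D^*V(x)$.

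\end{document}
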